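\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of the Minimax Rate for Distributed Mean Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suresh, Yu, Kumar and McMahan showed that when $n$ clients hold vectors in
the unit ball of $\RR^d$ and send $c$ bits in total, the minimax mean squared
error (MSE) for their average is $\Theta(\min(1,d/c))$, provided $n$ is large
and $c$ is at most a small multiple of $nd$. Their lower bound is imported
from distributed statistical estimation. We give a direct proof that uses no
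mutual information, Fisher information or hypothesis testing. We split the
clients into about $c/d$ groups and give each group one random vector. A
volume argument shows that a typical group leaves constant error in its
vector, and the errors of different groups are orthogonal. The upper bound
needs only rounding, unary coding and sampling. The proof holds for every $n$
and every $c\le nd$, with explicit constants, and it also gives the rate
$\Theta(4^{-c/(nd)}/n)$ for $c\ge nd$.
\end{abstract}

\section{Introduction}

\subsection{Background}

Suppose that client $i$, for $1\le i\le n$, holds a vector $X_i\in\RR^d$. In
\emph{distributed mean estimation}, a server receives a short message from
each client and must approximate
\[
\bar X=\frac1n\sum_{i=1}^n X_i .
\]
Distributed gradient descent, k-means and power iteration all compute such an
average in every round, so one wants to know how much accuracy a given number
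of bits can buy. Suresh, Yu, Kumar and McMahan~\cite{SYKM} determined this up
to constant factors for worst-case data. This paper gives an elementary,
self-contained proof of their theorem.

\subsection{Model}
\label{sec:model}

We work in the model of~\cite{SYKM}. The vectors lie in the Euclidean unit
ball $S^d$ of $\RR^d$. In a protocol $\pi$, each client sends one binary
string, computed from its own vector and from public and private random
coins. The server computes an estimate $\hat{\bar X}$ from the strings and the
coins it can see. A protocol belongs to $\Pi(c)$ if, on every input, the
expected total length of the strings is at most $c$. The quantity of interest
is
\[
\cE(\Pi(c),S^d)=\inf_{\pi\in\Pi(c)}\ \sup_{X_1,\dots,X_n\in S^d}
\EE\norm{\hat{\bar X}-\bar X}_2^2 .
\]

As usual when cost means expected length, messages are self-delimiting. We
need this only in a weak form: once all coins are fixed, the set of strings
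that a given client can send is prefix-free. This admits fixed length codes
and variable length prefix codes, and it lets a coin tell a client to send
nothing. Appendix~\ref{app:codes}, which the proof does not use, extends the
result to unrestricted strings and identifies the one case in which that
extension is false.

We write $|m|$ for the length of a string $m$. Every prefix-free set satisfies
Kraft's inequality $\sum_m 2^{-|m|}\le1$, because an infinite sequence of fair
bits begins with at most one of its members. Logarithms are natural, all maps
are measurable, and $d/0=\infty$.

\subsection{Results and discussion}

\subsubsection{Minimax MSE}

\begin{Theorem}
\label{thm:main}
For all $n,d\ge1$ and $0\le c\le nd$,
\[
\frac1{240}\min\Big(1,\frac dc\Big)\;\le\;\cE(\Pi(c),S^d)\;\le\;
4\min\Big(1,\frac dc\Big).
\]
\end{Theorem}

This contains Theorem~1 of~\cite{SYKM}, which gives the same rate for
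$c\le ndt$ and $n\ge1/t$, where $t<1$ is a universal constant.

\subsubsection{Techniques and earlier work}

\textbf{Lower bound.}
The simplification lies mainly here. The proof in~\cite{SYKM} draws the
vectors i.i.d.\ from an unknown distribution and invokes Proposition~2 of
Zhang, Duchi, Jordan and Wainwright~\cite{ZDJW}, which rests on a quantitative
data processing inequality. It then passes from the mean of the distribution
to $\bar X$. That step, also used in~\cite{CKO}, loses an additive $1/n$ and
is the source of the constant~$t$.

The simplest substitute for~\cite{ZDJW} that we know is due to Barnes, Han and
\"Ozg\"ur~\cite{BHO}. They express the Fisher information of a message through
conditional means of the score, bound it by sub-Gaussianity, and apply a chain
rule and the van Trees inequality. Their result is stated for a fixed number
of bits per client. To obtain the theorem from it, one must still extend it to
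an expected total budget and pass to $\bar X$.

Both routes have to measure how little a message about a noisy sample reveals
about a hidden parameter. Our hard input has no hidden parameter and no noise:
it consists of $k$ independent uniform points of $S^d$, each copied to about
$n/k$ clients. For $k\approx c/d$, a typical point is described by about $d$
bits, so by volume it keeps a constant conditional variance. The average of
$k$ such points has conditional variance $\Omega(1/k)$.

The individual steps are standard. Lemma~\ref{lem:one} is a version of
Shannon's rate-distortion lower bound~\cite{Shannon}, and its proof by a union
bound over Kraft weights follows the pointwise converses of source
coding~\cite{Kontoyiannis}. Related volume bounds appear for gradient
compression in~\cite{SSR,ASCR} and for a variant of mean estimation
in~\cite{DGMAA}. Closest in spirit are the sparsity-sensitive lower bounds of
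Huang, Huang, Wang and Yi~\cite{HHWY}. As we recall their argument, it also
takes independent inputs and adds variances conditioned on the messages. We
claim no priority for that step or for the device of copying inputs. Our
contribution is to show that these steps alone prove the whole lower bound.

\medskip\noindent
\textbf{Upper bound.}
Stochastic rounding at scale $1/\sqrt d$ with variable length coding is due
to~\cite{SYKM} and Alistarh et al.~\cite{QSGD}, and client sampling is
from~\cite{SYKM}. The protocol of~\cite{SYKM} sends two real numbers, a
histogram and an arithmetic code, and its analysis bounds an empirical
entropy. We use a unary code instead, as in the sparse dithering of Albasyoni,
Safaryan, Condat and Richt\'arik~\cite{ASCR}. Our quantizer is theirs with the
separate encodings of the norm and the support removed, so no real number has
to be transmitted.

\medskip
Section~\ref{sec:quant} describes the quantizer, and
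Section~\ref{sec:tradeoff} adds sampling to obtain the upper bound.
Section~\ref{sec:lower} proves the lower bound and completes the proof of
Theorem~\ref{thm:main}. Section~\ref{sec:large} treats budgets above $nd$.

\section{Stochastic quantization with unary coding}
\label{sec:quant}

To \emph{round} a real number $y$, set
\[
z=\begin{cases}
\lfloor y\rfloor+1 & \text{with probability } y-\lfloor y\rfloor,\\
\lfloor y\rfloor & \text{otherwise.}
\end{cases}
\]
Then $\EE z=y$ and $\mathrm{Var}(z)\le1/4$. Also $\EE|z|=|y|$, since $z$ and
$y$ never have opposite signs.

Client $i$ uses private coins to round each coordinate of $\sqrt d\,X_i$,
obtaining $Z_i\in\mathbb Z^d$. It writes each coordinate $z$ as a sign bit,
then $|z|$ ones, then a zero. From this self-delimiting message the server
recovers $Y_i=Z_i/\sqrt d$.

\begin{Lemma}
\label{lem:quant}
For every $X_i\in S^d$, the message has expected length at most $3d$.
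Moreover, $\EE Y_i=X_i$ and $\EE\norm{Y_i}_2^2\le5/4$.
\end{Lemma}

\begin{proof}
The expected length is $2d+\sqrt d\,\norm{X_i}_1$, which is at most $3d$ by
Cauchy--Schwarz. Each coordinate of $Y_i$ is unbiased and has variance at most
$1/(4d)$, so $\EE\norm{Y_i}_2^2\le\norm{X_i}_2^2+1/4$.
\end{proof}

\section{Trading communication for MSE}
\label{sec:tradeoff}

To meet a smaller budget, we let only a random fraction of the clients speak.

\begin{Theorem}
\label{thm:upper}
For $0\le c\le nd$, we have $\cE(\Pi(c),S^d)\le\min(1,4d/c)$. No public
randomness is needed.
\end{Theorem}

\begin{proof}
The estimate $0$ costs nothing and has error at most $1$. For $c>0$, put
$p=c/(3nd)$ and let $B_1,\dots,B_n$ be independent Bernoulli$(p)$ coins. Client
$i$ sends the message of Section~\ref{sec:quant} if $B_i=1$, and nothing
otherwise. By Lemma~\ref{lem:quant}, the expected cost is at most $3dnp=c$.
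The server outputs $\hat{\bar X}=\frac1n\sum_i B_iY_i/p$. The vectors
$B_iY_i/p$ are independent with means $X_i$. Bounding each variance by the
second moment gives
\[
\EE\norm{\hat{\bar X}-\bar X}_2^2
\le\frac1{n^2}\sum_{i=1}^n\frac{\EE\norm{Y_i}_2^2}{p}
\le\frac5{4np}=\frac{15d}{4c}. \qedhere
\]
\end{proof}

\section{Lower bounds}
\label{sec:lower}

\subsection{Warm-up: a single vector}

We first show that $O(d)$ bits leave constant error in a random point of the
ball.

\begin{Lemma}
\label{lem:one}
Let $V$ be uniform on $S^d$, and let $M$ be a function of $V$ with values in a
prefix-free set. For every map $g$ from strings to $\RR^d$,
\[
\EE\norm{V-g(M)}_2^2\ge e^{-2}\,4^{-\EE|M|/d}.
\]
\end{Lemma}

\begin{proof}
We may assume $\EE|M|<\infty$. Let $W=2^{|M|}\norm{V-g(M)}_2^d$ and $u>0$. If
$W\le u$ and $M=m$, then $V$ lies in a ball around $g(m)$ whose volume is
$u2^{-|m|}$ times that of $S^d$. By Kraft's inequality,
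\[
\Pr(W\le u)\le\sum_m u\,2^{-|m|}\le u .
\]
Hence $\EE\log W\ge-\int_0^\infty\Pr(W\le e^{-y})\,dy\ge-1$. By Jensen's
inequality,
\[
\EE\norm{V-g(M)}_2^2
=\EE\exp\Big(\tfrac2d\big(\log W-|M|\log2\big)\Big)
\ge e^{-2/d}\,4^{-\EE|M|/d}. \qedhere
\]
\end{proof}

\subsection{Groups of clients}

We now apply the lemma to $k$ independent vectors at once.

\begin{Theorem}
\label{thm:lower}
For every $c\ge0$ and every integer $k$ with $1\le k\le n$,
\[
\cE(\Pi(c),S^d)\ge\frac1{30k}\,4^{-c/(kd)} .
\]
\end{Theorem}

\begin{proof}
Split the clients into $k$ groups, each of size at least
$\lfloor n/k\rfloor\ge n/(2k)$. Draw $V_1,\dots,V_k$ independently and
uniformly from $S^d$, and give $V_r$ to every client in group $r$. Then
$\bar X=\sum_r w_rV_r$, where $w_r\ge1/(2k)$ is the fraction of clients in
group $r$.

Take $\pi\in\Pi(c)$ and, for the moment, fix all of its coins. Let $M_r$ be the
concatenation, in a fixed order, of the messages of group $r$. It is a
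function of $V_r$ alone, it ranges over a prefix-free set, and it determines
the individual messages. Thus $\hat{\bar X}$ is a function of
$M=(M_1,\dots,M_k)$. Put $c_r=\EE|M_r|$ and $\Delta_r=V_r-\EE[V_r\mid M_r]$.
For some function $h$,
\[
\bar X-\hat{\bar X}=\sum_{r=1}^k w_r\Delta_r+h(M).
\]
Conditioning on a value of $M$ restricts each $V_r$ separately. So given $M$,
the $\Delta_r$ are independent with mean zero, and all cross terms in the
squared norm have zero expectation. Dropping $\norm{h(M)}_2^2$ and applying
Lemma~\ref{lem:one} to each $\Delta_r$, we get
\[
\EE\norm{\hat{\bar X}-\bar X}_2^2
\ge\sum_{r=1}^k w_r^2\,\EE\norm{\Delta_r}_2^2
\ge\frac1{4e^2k}\cdot\frac1k\sum_{r=1}^k4^{-c_r/d}.
\]

Now average over the coins. The average of $c_r$ over $r$ and the coins is at
most $c/k$. By Jensen's inequality, the MSE of $\pi$ on our random input is
therefore at least $4^{-c/(kd)}/(4e^2k)$. Its worst-case MSE is no smaller,
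and $4e^2<30$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound follows from Theorem~\ref{thm:upper}. For the lower bound,
take $k=\max(1,\lceil c/d\rceil)$, which is at most $n$ because $c\le nd$.
Since $c\le kd$ and $k\le2\max(1,c/d)$, Theorem~\ref{thm:lower} gives
\[
\cE(\Pi(c),S^d)\ge\frac1{120k}\ge\frac1{240}\min\Big(1,\frac dc\Big). \qedhere
\]
\end{proof}

\section{Larger communication budgets}
\label{sec:large}

Budgets beyond order $nd$ were left open in~\cite{SYKM}. The same arguments
cover them, with a Golomb code~\cite{Golomb} in place of the unary code.

\begin{Corollary}
For $c\ge nd$, we have $\cE(\Pi(c),S^d)=\Theta\big(4^{-c/(nd)}/n\big)$.
\end{Corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower} with $k=n$. If $c<3nd$, then
Theorem~\ref{thm:upper} with budget $nd$ gives MSE at most
$4/n\le256\cdot4^{-c/(nd)}/n$. Otherwise let $s=\lfloor c/(nd)\rfloor-3\ge0$.
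Every client rounds the coordinates of $2^s\sqrt d\,X_i$. For each resulting
integer $z$, it sends the sign, the $s$ lowest bits of $|z|$, and
$\lfloor|z|/2^s\rfloor$ ones followed by a zero. As in Lemma~\ref{lem:quant},
this takes at most $(s+3)d\le c/n$ bits in expectation. The server divides by
$2^s\sqrt d$ and averages. The estimate is unbiased, and its MSE is at most
$4^{-s}/(4n)\le64\cdot4^{-c/(nd)}/n$.
\end{proof}

\appendix
\section{Messages that are not self-delimiting}
\label{app:codes}

The model in~\cite{SYKM} does not say how the end of a message is recognized.
Suppose that clients may send arbitrary strings, that the server sees where
each one ends, and that silence (the empty string) is free. The upper bound is
unaffected. For the lower bound we have the following reduction.

\begin{Lemma}
\label{lem:codes}
Let such a protocol have cost at most $c$. Suppose that either (i) it uses no
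public coins, or (ii) given the public coins, each client's probability of
silence does not depend on its vector. Then some protocol in $\Pi(3c)$ has the
same MSE on every input.
\end{Lemma}

\begin{proof}
Given the public coins, let $q_i(x)$ be the probability that client $i$ sends
a nonempty string on input $x$, and let $q_i=\sup_x q_i(x)$. In case (i),
$\sum_i q_i=\sup_{X_1,\dots,X_n}\sum_i q_i(X_i)\le c$. In case (ii),
$\EE\sum_i q_i$ is the expected number of nonempty messages, which is also at
most $c$.

In the new protocol, a private coin wakes client $i$ with probability $q_i$,
and a client that is not woken sends nothing. With probability
$q_i(X_i)/q_i$, a woken client draws its original message conditioned on being
nonempty; otherwise it takes the empty string. It transmits the result
$m_1\cdots m_\ell$ in the prefix-free form $1m_1\cdots1m_\ell0$. The decoded
messages have their original joint distribution with the public coins, and the
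expected cost is at most $2c+\EE\sum_i q_i\le3c$.
\end{proof}

Applying Theorem~\ref{thm:lower} with budget $3c$ and the same $k$ as before,
we see that Theorem~\ref{thm:main} holds for these protocols with its lower
constant divided by $16$.

In the remaining case, silence is free and depends on both the data and the
public coins. The rate $\min(1,d/c)$ is then false, so any reading
of~\cite{SYKM} must exclude this case. To see this, note that the vectors
$Z_i$ of Section~\ref{sec:quant} lie in a finite set whose size $N$ depends
only on $d$. Let $n\ge Nc$ and $p=c/n$, and give each client an independent
public label $L_i$, uniform on this set. If $Z_i=L_i$, client $i$ sends one bit
with probability $Np$; in all other cases it is silent. Each client thus speaks
with probability $p$, independently of $Z_i$, and the server learns $Z_i$
whenever it does. The cost is $c$, and the calculation in
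Theorem~\ref{thm:upper} bounds the MSE by $5/(4np)=5/(4c)$. For $c=d$, this
tends to zero as $d$ grows, while $\min(1,d/c)=1$.

\end{document}
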